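# A SHORT PROOF OF LOCAL SUPERLINEAR CONVERGENCE FOR WEIGHTED RANK-ONE QUASI-NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

## SCOPE:

Paloschi and Perkins [1988] made Broyden's method independent of the units of the variables by inserting a variable weight matrix in its update formula. Their main theorem gives conditions on the weights under which local superlinear convergence is retained. They deduce it from a theorem of Broyden, Dennis and Moré [1973], where all the analytical work is done.

This paper proves the theorem directly, from one inequality about a single iteration.

## SUMMARY

Let a system of equations have a root at which the Jacobian is nonsingular and satisfies a Lipschitz condition. Let the weights of a rank-one Quasi-Newton method differ from a fixed symmetric positive definite matrix by at most a constant times the error in the iterates. It is shown that, in a suitable scale and from a sufficiently close start, each iteration moves the pair (iterate, approximate Jacobian) nearer to the pair (root, Jacobian at the root). The squared Euclidean distance between the pairs falls by at least one eighth of the squared ratio of successive errors. These ratios therefore tend to zero, which gives the theorem of Paloschi and Perkins in full. No earlier convergence result is used.

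## 1. INTRODUCTION

Let $x_*\in R^n$ be a solution of the system of $n$ equations

$$f(x)=0, \tag{1}$$

and let $F'$ denote the Jacobian of $f$. A rank-one Quasi-Newton method keeps an approximation $x_k$ to $x_*$ and an approximation $B_k$ to the Jacobian. It stops if $f(x_k)=0$. Otherwise it computes

$$p_k=-B_k^{-1}f(x_k),\qquad x_{k+1}=x_k+p_k, \tag{2}$$

selects a vector $v_k$, and sets

$$B_{k+1}=B_k+\frac{(y_k-B_kp_k)\,v_k^T}{v_k^Tp_k},\qquad y_k=f(x_{k+1})-f(x_k). \tag{3}$$

Broyden's [1965] method has $v_k=p_k$. Paloschi and Perkins [1988] take $v_k=V_kp_k$ with weight matrices $V_k$.

The established analysis goes back to Dennis [1971] and to Broyden, Dennis and Moré [1973]. It has three stages.

1. The growth of the error in $B_k$ during one update is bounded ("bounded deterioration"). For general $v_k$ this needs an estimate for an oblique projection.
2. An induction sums this growth over all previous iterations and yields linear convergence.
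3. A second summation shows that $(B_k-F'(x_*))p_k/\|p_k\|\to0$. This is converted into superlinear convergence, usually by the criterion of Dennis and Moré [1974].

Dennis and Schnabel [1983, section 8.2] give the textbook version for $v_k=p_k$, and Griewank [2012] surveys the subject. Dennis and Walker [1981] and Martínez [1990] develop general theories that allow variable weights. The recent analysis of Broyden's method by Lin, Ye and Zhang [2021] also proves linear convergence first and the superlinear rate afterwards.

We replace the three stages by one inequality. In a suitable scale, where $x_*=0$ and $F'(x_*)=I$, put $d_k^2=\|x_k\|^2+\|B_k-I\|_F^2$. Under the hypotheses of section 3, and whenever $d_k$ is small,

$$d_{k+1}^2\ \le\ d_k^2-\frac18\,\frac{\|x_{k+1}\|^2}{\|x_k\|^2}. \tag{4}$$

Since $d_k$ does not grow, there is no deterioration to accumulate. The term subtracted is the very ratio that defines superlinear convergence, so no second stage or criterion is needed. The oblique projection is avoided by comparing $B_k$ and $B_{k+1}$ along $v_k$ instead of along $p_k$.

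Several ingredients are known. For $v_k=p_k$, the orthogonal splitting of the Frobenius norm and the resulting sums of squares are classical (Broyden [1970]; Broyden, Dennis and Moré [1973]; see also Li and Fukushima [2000]). Scaling by the square root of the limiting weight is taken from Paloschi and Perkins. Normalising the Jacobian to $I$ and combining two errors in one Lyapunov function are standard devices. The contribution here is inequality (4) with its derivation, which we have not seen elsewhere.

Section 2 records how the iteration transforms under a change of scale. Section 3 proves the theorem and applies it to the scale invariant method of Paloschi and Perkins.

## 2. CHANGES OF SCALE IN RANK-ONE METHODS

For nonsingular matrices $S_x,S_f$, a vector $c$ and a number $\alpha\neq0$, define

$$\underline x=S_x(x-c),\qquad \underline f(\underline x)=S_f\,f(x), \tag{5}$$

$$\underline B_k=S_fB_kS_x^{-1},\qquad \underline v_k^T=\alpha\,v_k^TS_x^{-1}. \tag{6}$$

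The next lemma is essentially the invariance computation of Paloschi and Perkins.

**Lemma 2.1:**

The iteration (2), (3) for $\underline f$, applied to $(\underline x_k,\underline B_k)$ with the vector $\underline v_k$, is defined exactly when the original iteration is defined. Its result is $(\underline x_{k+1},\underline B_{k+1})$.

**Proof:**

The matrix $\underline B_k$ is nonsingular exactly when $B_k$ is. In that case $\underline p_k=S_xp_k$, $\underline y_k=S_fy_k$ and $\underline v_k^T\underline p_k=\alpha\,v_k^Tp_k$. Now multiply (3) by $S_f$ on the left and by $S_x^{-1}$ on the right. ∎

The method proposed by Paloschi and Perkins has $v_k=V_kp_k$, where $V_k$ is diagonal with

$$[V_k]_{ii}=\begin{cases}[x_k]_i^{-2}&\text{if }[x_k]_i\ne0,\\ 0&\text{otherwise.}\end{cases} \tag{7}$$

For diagonal $S_x$ and $c=0$, these vectors $v_k$ transform as in (6) with $\alpha=1$. This is why the method is invariant under such scalings.

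## 3. CONVERGENCE RESULTS

We use the Euclidean vector norm and its induced matrix norm. Other norms would only change the constants in the hypotheses. Write

$$m_k=\max\{\|x_k-x_*\|,\ \|x_{k+1}-x_*\|\}.$$

The method is called *locally and superlinearly convergent* if the following hold for every $(x_0,B_0)$ in some neighbourhood of $(x_*,F'(x_*))$:

- Every iteration is defined: the iterates lie in the domain, $B_k$ is nonsingular and $v_k^Tp_k\ne0$.
- Either the method stops at $x_*$, or $x_k\to x_*$ and $\|x_{k+1}-x_*\|/\|x_k-x_*\|\to0$.

The result to be proved is the following.

**Theorem 3.1:** (Paloschi and Perkins [1988], Theorem 3.2)

Suppose that $f$ is differentiable on an open convex set $D$ containing a root $x_*$, that $F'(x_*)$ is nonsingular, and that for some $b>0$

$$\|F'(x)-F'(x_*)\|\le b\,\|x-x_*\|,\qquad x\in D. \tag{8}$$

Suppose that $v_k=V_kp_k$, where for some symmetric positive definite $V_*$, some $u>0$ and all $k$

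$$\|V_k-V_*\|\le u\,m_k. \tag{9}$$

Then the method (2), (3) is locally and superlinearly convergent.

The original statement also prescribes how $V_k$ transforms under scaling. We will not need that assumption. From (9) we keep only its consequence

$$\|v_k-V_*p_k\|\le u\,m_k\|p_k\|. \tag{10}$$

Theorem 4.3 of Broyden, Dennis and Moré, as quoted by Paloschi and Perkins, assumes instead that $\|Mv_k-M^{-1}p_k\|\le u_1m_k\|M^{-1}p_k\|$ with $M$ symmetric and nonsingular. This also implies (10), with $V_*=M^{-2}$ and $u=u_1\|M^{-1}\|^2$. Both results are therefore contained in the next one.

**Theorem 3.2:**

Let $f$ be as in theorem 3.1, let $V_*$ be symmetric positive definite and let $u>0$. Suppose that (10) holds at every iteration for which $(x_k,B_k)$ lies in a fixed neighbourhood $N$ of $(x_*,F'(x_*))$. Then the method (2), (3) is locally and superlinearly convergent.

**Proof:**

*(a) The scale.* Put $J=F'(x_*)$ and $W=V_*^{1/2}$. By (8) and the mean value inequality,

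$$\|f(x)-J(x-x_*)\|\le b\|x-x_*\|^2,\qquad x\in D.$$

For $t>0$, apply lemma 2.1 with $c=x_*$, $S_x=tW$, $S_f=tWJ^{-1}$ and $\alpha=t^2$. The pair $(x_*,J)$ becomes $(0,I)$, and

$$\underline f(\underline x)-\underline x=tWJ^{-1}\big(f(x)-J(x-x_*)\big),\qquad \underline v_k-\underline p_k=tW^{-1}(v_k-V_*p_k).$$

Distances in the old variables are at most $\|W^{-1}\|/t$ times those in the new ones. Hence these two vectors have norms at most $(C/t)\|\underline x\|^2$ and, when (10) holds, $(C/t)\,\underline m_k\|\underline p_k\|$, where

$$C=\|W^{-1}\|^2\max\{b\|WJ^{-1}\|,\ u\|W^{-1}\|\}.$$

Take $t=10C$, work in this scale from now on, and drop the underlines. With $g(x)=f(x)-x$, the hypotheses become

$$\|g(x)\|\le\tfrac1{10}\|x\|^2,\qquad \|v_k-p_k\|\le\tfrac1{10}\,m_k\|p_k\|. \tag{11}$$

Put $E_k=B_k-I$ and $d_k^2=\|x_k\|^2+\|E_k\|_F^2$. Fix $\delta\in(0,1/4]$ so small that every pair with $\|x\|^2+\|B-I\|_F^2\le\delta^2$ lies in $N$ and has $x\in D$. By (11), the only root of $f$ with $\|x\|\le\delta$ is $0$.

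*(b) One iteration.* Suppose that $d_k\le\delta$ and $x_k\neq0$. We show that the iteration is defined and satisfies (4). Omit the index $k$, write $+$ for $k+1$, and put $r=\|x\|\le1/4$.

Since $\|E\|\le\|E\|_F\le1/4$, the matrix $B$ is nonsingular and $\|B^{-1}\|\le4/3$. By (2), $Bx_+=Ex-g(x)$. Therefore

$$\|x_+\|\le\frac43\Big(\frac r4+\frac{r^2}{10}\Big)\le\frac r2. \tag{12}$$

It follows that $x_+\in D$, $m=r$ and $r/2\le\|p\|\le2r$. By (11), $\|v-p\|<\|p\|$, so $v^Tp>0$ and the update is defined. Since $y-Bp=f(x_+)$, it reads

$$E_+=E+\frac{f(x_+)\,v^T}{v^Tp}. \tag{13}$$

Let $w$ be the orthogonal projection of $p$ on the line spanned by $v$. Then $v^Tw=v^Tp$ and $\|w\|\le\|p\|$. As $w$ is the point of that line nearest to $p$,

$$\|w-p\|\le\|v-p\|\le\frac{r^2}5,\qquad\text{and so}\qquad \frac r3\le\|w\|\le2r. \tag{14}$$

By (13), $E_+$ and $E$ agree on the vectors orthogonal to $w$. Computing both Frobenius norms in an orthonormal basis that contains $w/\|w\|$ gives

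$$\|E_+\|_F^2-\|E\|_F^2=\frac{\|E_+w\|^2-\|Ew\|^2}{\|w\|^2}. \tag{15}$$

From (2) we have $Ep=-x_+-g(x)$, and from (13) we have $E_+w=Ew+f(x_+)$. Thus, with $h=E(w-p)-g(x)$,

$$Ew=h-x_+,\qquad E_+w=h+g(x_+). \tag{16}$$

By (11), (12) and (14), both $\|h\|$ and $\|E_+w\|$ are at most

$$\Big(\frac1{20}+\frac1{10}+\frac1{40}\Big)r^2\le\frac{r^2}5.$$

Also $\|x_+\|^2\le2\|Ew\|^2+2\|h\|^2$ by (16). The numerator in (15) is therefore at most $\frac2{25}r^4-\frac12\|x_+\|^2$. The two bounds on $\|w\|$ in (14) now give

$$\|E_+\|_F^2-\|E\|_F^2\le\frac{18}{25}\,r^2-\frac{\|x_+\|^2}{8r^2}.$$

Add the inequality $\|x_+\|^2-\|x\|^2\le-\frac34r^2$, which follows from (12). Since $\frac{18}{25}<\frac34$, we obtain (4).

*(c) Conclusion.* Let $d_0\le\delta$. By (4) the condition $d_k\le\delta$ passes from each iteration to the next, so every iteration is defined. If the method stops, it stops at $0$. Otherwise $x_k\to0$ by (12), and summing (4) gives

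$$\sum_{k\ge0}\frac{\|x_{k+1}\|^2}{\|x_k\|^2}\le8d_0^2. \tag{17}$$

The ratios of successive errors thus tend to zero. Returning to the original scale changes them by at most the factor $\|W\|\,\|W^{-1}\|$. ∎

The proof also yields a rate. In the scale of part (a), and for $d_0\le\delta$, the arithmetic-geometric mean inequality turns (17) into

$$\|x_k\|\le\big(8d_0^2/k\big)^{k/2}\,\|x_0\|,\qquad k\ge1.$$

For $v_k=p_k$, bounds of this form are known: see Broyden [1970] for linear systems and Lin, Ye and Zhang [2021] for nonlinear ones.

For completeness we include the application made by Paloschi and Perkins, in the original variables.

**Lemma 3.3:**

If $f$ is as in theorem 3.1 and every component of $x_*$ is nonzero, then the method with weights (7) is locally and superlinearly convergent.

**Proof:**

Let $V_*$ be diagonal with entries $[x_*]_i^{-2}$, and let $a=\frac12\min_i|[x_*]_i|$. If $\|x_k-x_*\|<a$, the segment joining $[x_k]_i$ to $[x_*]_i$ lies in $\{s:|s|\ge a\}$. There the derivative of $s^{-2}$ has modulus at most $2a^{-3}$. Hence $\|V_k-V_*\|\le2a^{-3}\|x_k-x_*\|$, and theorem 3.2 applies. ∎

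## 4. CONCLUSIONS

The convergence theorem of Paloschi and Perkins, and the form of the Broyden, Dennis and Moré theorem from which they derived it, both follow from the one-step inequality (4). The same inequality keeps the iteration in the region where it is defined and forces the error ratios to zero. Smoothness enters only through the estimate $f(x)=F'(x_*)(x-x_*)+O(\|x-x_*\|^2)$ at the root.

## REFERENCES

BROYDEN C.G. - "A class of methods for solving nonlinear simultaneous equations"
Math. Comp. - 19 - [1965], 577-593

BROYDEN C.G. - "The convergence of single-rank quasi-Newton methods"
Math. Comp. - 24 - [1970], 365-382

BROYDEN C.G., DENNIS J.E. and MORÉ J.J. - "On the local and superlinear convergence of quasi-Newton methods"
J. Inst. Math. Appl. - 12 - [1973], 223-245

DENNIS J.E. - "On the convergence of Broyden's method for nonlinear systems of equations"
Math. Comp. - 25 - [1971], 559-567

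DENNIS J.E., MORÉ J.J. - "A characterization of superlinear convergence and its application to quasi-Newton methods"
Math. Comp. - 28 - [1974], 549-560

DENNIS J.E., SCHNABEL R.B. - "Numerical methods for unconstrained optimization and nonlinear equations"
Prentice-Hall - [1983]

DENNIS J.E., WALKER H.F. - "Convergence theorems for least-change secant update methods"
SIAM J. Numer. Anal. - 18 - [1981], 949-987

GRIEWANK A. - "Broyden updating, the good and the bad!"
Documenta Math. - Extra Volume: Optimization Stories - [2012], 301-315

LI D.H., FUKUSHIMA M. - "A derivative-free line search and global convergence of Broyden-like method for nonlinear equations"
Optim. Methods Softw. - 13 - [2000], 181-201

LIN D., YE H. and ZHANG Z. - "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations"
arXiv:2109.01974 - [2021]

MARTÍNEZ J.M. - "Local convergence theory of inexact Newton methods based on structured least change updates"
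Math. Comp. - 55 - [1990], 143-167

PALOSCHI J.R., PERKINS J.D. - "Scale invariant quasi-Newton methods for the solution of nonlinear equations"
INMABB (UNS-CONICET), Bahía Blanca - Informe Técnico Interno 16 - [1988]

## NOTATION USED

$\underline x,\ \underline f,\ \underline B_k,\ \underline v_k$ : quantities after the change of scale (5), (6)

$[x]_i,\ [A]_{ij}$ : entries of a vector and of a matrix

$\|x\|,\ \|A\|$ : the Euclidean norm and its induced matrix norm

$\|A\|_F$ : the Frobenius norm, with $\|A\|_F^2=\sum_i\|Ae_i\|^2$ for every orthonormal basis $\{e_i\}$
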